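\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\title{Optimal Rates for Mixture-of-Experts with Arbitrary Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every mixture-of-experts (ME) model raises two design questions: (i) how many experts does it need, and (ii) how complex should each expert be? Existing answers are tied to particular gates. We answer both questions for all gates at once. Consider exponential family regression with $s$ covariates, $r$ responses and smoothness $\alpha$. Over all measurable gates, the best worst-case Kullback-Leibler error of $m$ polynomial experts of degree $k$ is
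\[
\big\{(k+1)^{-\alpha}\,m^{-\max(1/r,\;\tau/s)}\big\}^{4},\qquad \tau=\min(\alpha,k+1),
\]
up to a power of $\log m$, and up to a constant when $r\alpha<s$. To the same accuracy, polynomials of degree at least $\alpha-1$ are optimal among all classes of experts of equal pseudo-dimension, neural networks included. We deduce the minimax risk of estimators with $m$ experts, the least number of experts compatible with the optimal nonparametric rate, and the best division of a budget of expert parameters. We also find the optimal exponent for sparse layers that average $K$ bounded experts under an arbitrary router.
\end{abstract}

\section{Introduction}

A mixture-of-experts model \citep{jacobs1991,jordan1994} describes the law of a response $Y$ given covariates $X$ through several simple models, the experts, and a gate that weights them according to $X$. Many gates are in use. They include softmax functions, trees, kernels, neural networks and the sparse routers of large language models \citep{shazeer2017}.

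Our framework is that of \citet{jiang1999} and \citet{mendes2011}. The response belongs to an exponential family whose parameter $h(x)$ has $\alpha$ derivatives in $s$ covariates. Each of the $m$ experts replaces $h$ by a simpler function, such as a polynomial of degree $k$. We allow $r$ responses, where those papers have $r=1$.

\citet{mendes2011} ask how $m$ should grow with the sample size $n$, and whether many simple experts are preferable to a few complex ones. They leave the form of the gate open, and obtain the Kullback-Leibler (KL) approximation rate $m^{-2\tau/s}$, $\tau=\alpha\wedge(k+1)$, by letting it imitate a partition into small cells. They regard this rate as sharp because it is the rate of piecewise polynomials. But a general gate can do much more. It can blend experts, and it can give one expert a curved, disconnected or fractal region. To know how many experts are \emph{needed}, one must prove a lower bound against all such gates. Counting parameters does not suffice, since the gate may have any number of them.

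We find that the optimal KL error is, up to logarithms, the fourth power of
\begin{equation}\label{eq:rho}
\rho_{m,k}=J_k^{-\alpha/s}\,m^{-\gamma(\tau)},\qquad
\gamma(t)=\max\Big(\frac1r,\frac ts\Big),\qquad J_k=\binom{k+s}{s}.
\end{equation}
The two terms of $\gamma$ come from two elementary designs. The experts may divide the $r$-dimensional range of the target, or they may divide its $s$-dimensional domain. Our main result is that nothing improves on the better of these two. For $k+1\ge\alpha$ this remains true when polynomials are replaced by any class of experts of the same pseudo-dimension. Estimation adds only the usual term $n^{-2\alpha/(2\alpha+s)}$, which includes the cost of learning the gate. The same method gives the optimal exponent for the conditional mean when only $K$ experts are active at a time.

Earlier rates concern specified gates. \citet{zeevi1998} approximate mean functions at rate $m^{-\alpha/s}$ with softmax gates, and \citet{jiang1999} obtain the KL rate $m^{-4/s}$ for $\alpha=2$ and $k=1$. \citet{norets2010} and \citet{norets2017} give upper bounds for general conditional densities; the former already lets the experts divide the range of the response. For sparse routers, \citet{he2026} and \citet{mayaki2026} prove approximation bounds with the classical exponents, and \citet{ghosh2026} bound the estimation error from both sides. The closest lower bounds come from approximation theory. \citet{maiorov1999} show that a single function from a class of pseudo-dimension $J$ cannot beat $J^{-\alpha/s}$. For piecewise constants on $m$ convex cells the optimal order is $m^{-2/(s+1)}$ \citep{davydov2020}, so the shape of the regions does matter. We know of no earlier matching bounds for non-constant experts under unrestricted gates.

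Our lower bounds rest on two targets that every expert misses on most of the domain. The first is random and is built one scale at a time. The martingale that controls it is modelled on those of \citet{shmerkin2018}. The second is an explicit polynomial, which we study over the complex numbers. The guiding idea there is the stability of complex singularity exponents \citep{phong2000,demailly2001}; for $r=1$ the exponent we need appears as a bound on log canonical thresholds in \citet{cheltsov2002}. We obtain a uniform real estimate from theorems of \citet{berndtsson2006} and \citet{binyamini2019}.

We write $|\cdot|$ for the Euclidean norm and $\vol$ for Lebesgue measure. The constants $c,C>0$ and $\kappa\ge0$ may change from line to line. They may depend on $s$, $r$, $\alpha$ and the other fixed quantities of Section \ref{s:target}, and on a bound $B$ where one is stated. They never depend on $m$, $k$, $J$, $n$ or the class of experts.

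Section \ref{s:prelim} defines the targets and the models. Section \ref{s:main} states the approximation and convergence rates, and Section \ref{s:effects} applies them to the choice of $m$ and $k$. The two hard targets are constructed in Appendix \ref{ap:lower}. The remaining appendices contain the other proofs and the results that we quote.

\section{Preliminaries}\label{s:prelim}

\subsection{Target density}\label{s:target}

Let $\Omega=[0,1]^s$, $\alpha>0$ and $\ell=\lceil\alpha\rceil-1$. Let $\cH$ be the set of maps $h:\Omega\to\R^r$ whose derivatives of order at most $\ell$ are bounded by $K_0$, and whose derivatives of order $\ell$ are H\"older with exponent $\alpha-\ell$ and constant $K_0$. For integer $\alpha$ this is, up to the radius, the Sobolev class of \citet{mendes2011}. The target is
\[
p_h(x,y)=\pi(h(x),y)\,p_x(x),\qquad
\pi(t,y)=\prod_{i=1}^r\exp\{y_i\,a(t_i)+b(t_i)\},\qquad h\in\cH .
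\]
For every real $t_i$, each factor is a probability density with respect to a fixed measure on $\R$.

\begin{assumption}\label{a:family}
The functions $a$ and $b$ are twice continuously differentiable and $\dot a>0$. The dominating measure has at least three support points. The Lebesgue density $p_x$ is known and lies between two positive constants on $\Omega$.
\end{assumption}

This assumption is in force throughout. It covers Poisson responses, binomial responses with at least two trials, and Gaussian or gamma responses with known dispersion. Bernoulli responses must be excluded, because $2^r$ constant experts and a suitable gate then reproduce every target exactly.

\subsection{Mixture-of-experts model}

A \emph{gate} is any measurable map $g=(g_1,\dots,g_m)$ from $\Omega$ to the probability simplex. It is \emph{hard} if each $g_j$ takes only the values $0$ and $1$. Given a class $\cE$ of measurable maps $\Omega\to\R^r$, let $\F_m(\cE)$ be the set of densities
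\[
f(x,y)=\sum_{j=1}^m g_j(x)\,\pi(u_j(x),y)\,p_x(x),\qquad u_1,\dots,u_m\in\cE,
\]
where $g$ is an arbitrary gate.

\begin{definition}[Dimension]
The pseudo-dimension of a class of real functions $v$ is the VC dimension of the sets $\{(x,t):v(x)>t\}$. For $J\ge1$, we say that $\cE$ has dimension at most $J$ if each of its $r$ coordinate classes has pseudo-dimension at most $J$.
\end{definition}

The class $\cP_k$ of polynomial maps of total degree at most $k$, with unrestricted coefficients, has dimension $J_k\asymp(k+1)^s$. ReLU networks of a given architecture with $W$ weights and $L$ layers have dimension $O(WL\log W)$ \citep{bartlett2019}. Rescaling the coordinates, or clipping them to an interval, does not increase the dimension.

\subsection{Estimation}

We observe $n$ independent pairs with density $p_h$. With $KL(p,f)=\int p\log(p/f)$, define the approximation error and the minimax risk by
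\[
A_m(\cE)=\sup_{h\in\cH}\,\inf_{f\in\F_m(\cE)}KL(p_h,f),\qquad
R_n(m,k)=\inf_{\hat f}\,\sup_{h\in\cH}\,\E\,KL(p_h,\hat f).
\]
The last infimum is over all estimators with values in $\F_m(\cP_k)$. A lower bound on $R_n(m,k)$ thus applies to maximum likelihood over any family of gates.

\section{Main results}\label{s:main}

\subsection{Approximation rate}

We first relate the KL divergence at one value of $x$ to the positions of the experts.

\begin{lemma}\label{l:kl}
Let $|t|\le B$, let $u_1,\dots,u_m\in\R^r$, and let $g$ be a probability vector. Put $D=KL\big(\pi(t,\cdot),\sum_jg_j\pi(u_j,\cdot)\big)$. Then
\begin{equation}\label{eq:kllow}
D\ge c\,\min_j\big(1\wedge|u_j-t|\big)^4 .
\end{equation}
If $|u_j-t|\le\delta\le B$ whenever $g_j>0$, then
\begin{equation}\label{eq:klup}
D\le C\Big(\Big|\sum_jg_ju_j-t\Big|^2+\delta^4\Big).
\end{equation}
\end{lemma}

Blending can cancel the bias of the experts, but it leaves the response overdispersed. This effect and the resulting fourth power are familiar from ordinary mixtures \citep{shaked1980,chen1995}. By the lemma, it remains to find how closely $m$ experts can cover the graph of $h$.

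\begin{theorem}[Arbitrary experts]\label{t:any}
If $\cE$ has dimension at most $J$ and $m\ge2$, then
\[
A_m(\cE)\ge c\,\big\{J^{-\alpha/s}m^{-\gamma(\alpha)}\big\}^4(\log m)^{-\kappa}.
\]
If $r\alpha<s$, this holds with $\kappa=0$.
\end{theorem}

\begin{theorem}[Polynomial experts]\label{t:poly}
For all $k\ge0$ and $m\ge2^r$, with $\rho_{m,k}$ as in \eqref{eq:rho},
\[
c\,\rho_{m,k}^4(\log m)^{-\kappa}\le A_m(\cP_k)\le C\rho_{m,k}^4 .
\]
If $r\alpha<s$, this holds with $\kappa=0$.
\end{theorem}

When $k+1\ge\alpha$, polynomials attain the bound of Theorem \ref{t:any}. When $k+1<\alpha$, the lower bound of Theorem \ref{t:poly} holds for a single target, a polynomial of degree $k+1$. Further smoothness therefore cannot help.

\begin{remark}\label{r:hard}
For hard gates both theorems hold with the fourth powers replaced by squares. Indeed, $KL(\pi(t,\cdot),\pi(u,\cdot))$ is at least $c(1\wedge|u-t|)^2$ for bounded $t$, and at most $C|u-t|^2$ if $u$ is also bounded. These inequalities replace Lemma \ref{l:kl} in the proofs. The same squared rates hold for the upper divergence $\int\sum_jg_j|u_j-h|^2p_x\,dx$ used by \citet{mendes2011}. For $r=1$, their exponent $2\tau/s$ for that quantity is thus optimal over all gates if and only if $\tau\ge s$.
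\end{remark}

\subsection{Convergence rate}

An arbitrary gate might seem too costly to learn. The next result shows that the limit in Theorem \ref{t:poly} can be reached from data.

\begin{theorem}[Convergence rate]\label{t:risk}
For all $k\ge0$, $m\ge2^r$ and $n\ge1$,
\[
c\Big\{\rho_{m,k}^4(\log m)^{-\kappa}+n^{-\frac{2\alpha}{2\alpha+s}}\Big\}
\le R_n(m,k)\le
C\Big\{\rho_{m,k}^4+n^{-\frac{2\alpha}{2\alpha+s}}\Big\}.
\]
If $r\alpha<s$, this holds with $\kappa=0$.
\end{theorem}

The estimator in the proof first estimates $h$ and then converts the estimate into a mixture. The whole fitted model, gate included, is specified by $O(n^{s/(2\alpha+s)})$ bits.

\subsection{Sparse gates and the conditional mean}

In a neural ME layer the gate averages the outputs of the experts, and only the average is observed. Let $\mathcal M_{m,K}(\cE)$ be the set of maps $\mu=\sum_{j=1}^mg_ju_j$, where $u_j\in\cE$ and $g$ is any gate with at most $K$ nonzero entries at each $x$. If $K>r$, then $r+1$ constant experts represent every $h\in\cH$. The next theorem covers the other values of $K$.

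\begin{theorem}[Top-$K$ rate]\label{t:topk}
Let $1\le K\le r$, and put
\[
\gamma_K=\frac{K-1}{r-K+1}+\max\Big(\frac1{r-K+1},\frac\alpha s\Big).
\]
(i) If $\cE$ has dimension at most $J$, its members are bounded by $B$, and $m\ge2$, then
\[
\sup_{h\in\cH}\,\inf_{\mu\in\mathcal M_{m,K}(\cE)}\|h-\mu\|_2\ge c\,J^{-\alpha/s}m^{-\gamma_K}(\log Jm)^{-\kappa}.
\]
(ii) If $k+1\ge\alpha$ and $m\ge2^rK$, then
\[
\sup_{h\in\cH}\,\inf_{\mu\in\mathcal M_{m,K}(\cP_k)}\|h-\mu\|_\infty\le C\,J_k^{-\alpha/s}m^{-\gamma_K}.
\]
Part (ii) remains true if the polynomials are clipped at a large enough constant, in which case (i) applies to them.
\end{theorem}

In the optimal design only one of the $K$ active experts depends on $x$. The others are constants that correct its residual in stages, as in multistage vector quantization \citep{juang1982}.

\section{Effects of $m$ and $k$}\label{s:effects}

We return to the two design questions. For the second we fix a budget $N$ for the total size $mJ$ of the experts. The gate is not charged to this budget; its statistical cost is accounted for in Theorem \ref{t:risk}.

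\begin{proposition}\label{p:choice}
The following statements hold.

I. Fix $k$, and let
\[
\nu=\frac{\alpha\,\min(r,s/\tau)}{2(2\alpha+s)} .
\]
The rate $n^{-2\alpha/(2\alpha+s)}$ is attained with $O(n^\nu)$ experts of degree $k$. Every sequence of such mixtures attaining it needs at least of order $n^\nu(\log n)^{-\kappa}$ experts, where $\kappa=0$ if $r\alpha<s$.

II. Let $r\alpha<s$. If $\cE$ has dimension at most $J$ and $2\le m\le N/J$, then
\[
A_m(\cE)\ge cN^{-4/r}J^{4(1/r-\alpha/s)} .
\]
With $N\ge2^r$ constant experts the error is at most $CN^{-4/r}$.

III. Let $r\alpha\ge s$. If $\cE$ has dimension at most $J$ and $2\le m\le N/J$, then $A_m(\cE)\ge cN^{-4\alpha/s}(\log N)^{-\kappa}$. Every degree $k\ge\alpha-1$ with $m=\lfloor N/J_k\rfloor\ge2^r$ gives error at most $CN^{-4\alpha/s}$. If $r\alpha>s$, every smaller degree loses a power of $N$.
\end{proposition}

\begin{remark}
To reach the optimal rate, \citet{mendes2011} take $k\ge\alpha-1$ and $m\asymp n^{s/(2\alpha+s)}$. For these degrees, Result I shows that the square root of that number of experts is enough. Lower degrees also reach the optimal rate. With one response, $\nu<1/4$ for all $s$, $\alpha$ and $k$.
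\end{remark}

\begin{remark}
The answer to the second question changes at $r\alpha=s$. Below this threshold many simple experts are strictly better, and letting their size grow worsens the rate. Above it the degree must reach $\alpha-1$, and beyond that point the division of the budget does not affect the exponent.
\end{remark}

When $r\tau\ge s$ the optimal hard gate is a partition into cubes, which a linear router can produce. For soft gates and smooth targets there is a similar conclusion.

\begin{proposition}\label{p:softmax}
Let $\alpha\ge2(k+1)$ and $m\ge2$. Every $p_h$, $h\in\cH$, is within KL divergence $Cm^{-4(k+1)/s}(\log m)^\kappa$ of a member of $\F_m(\cP_k)$ whose gate is a softmax of affine scores. Hence, if $r(k+1)\ge s$, no gate improves on the worst-case rate of the ordinary softmax by more than a power of $\log m$.
\end{proposition}

When $r(k+1)\le s$, on the other hand, constant experts with the best gate have the same exponent as experts of degree $k$. Table \ref{tbl} shows this in the numerical example of \citet{mendes2011}, where their choice is $m\asymp n^{5/17}$ for $k=5$.

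\begin{table}[h]
\caption{Exponent of $1/m$ in the KL approximation error, and the exponent $\nu$ of Proposition \ref{p:choice}, for $r=1$, $s=5$ and $\alpha=6$.}\label{tbl}
\centering
\begin{tabular}{ccccc}
\hline
$k$ & Mendes and Jiang & best hard gate & best gate & $\nu$\\
\hline
0 & 0.4 & 2 & 4 & 3/17\\
1 & 0.8 & 2 & 4 & 3/17\\
2 & 1.2 & 2 & 4 & 3/17\\
3 & 1.6 & 2 & 4 & 3/17\\
4 & 2 & 2 & 4 & 3/17\\
5 & 2.4 & 2.4 & 4.8 & 5/34\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have determined, up to logarithms, what $m$ experts can achieve when nothing is assumed about the gate. Compared with \citet{mendes2011}, the results (i) are two-sided, (ii) are uniform in the number and the size of the experts, (iii) cover experts of any form, and (iv) extend to vector responses and sparse averaging.

Some questions remain. We have not found the exact power of the logarithm when $r\alpha\ge s$, or in Theorem \ref{t:topk}. For $K\ge2$ that theorem does not give the rate of polynomials of degree below $\alpha-1$. Finally, our upper bound on the risk uses a two-step estimator, and we make no claim about its computational cost.

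\appendix

\section{Showing the lower bounds}\label{ap:lower}

Suppose that each expert is within $\eps$ of $h$ on a set of volume at most $1/(2m)$. Then any $m$ experts all miss $h$ by more than $\eps$ on half of $\Omega$, and \eqref{eq:kllow} applies there whatever the gate. This appendix constructs such targets. The four results it quotes are stated in Appendix \ref{ap:aux}.

The first construction works against any class of experts. For use in Theorem \ref{t:topk} we state it for tuples $\bu=(u_1,\dots,u_K)$, and we write $S_\bu(x)$ for the convex hull of $u_1(x),\dots,u_K(x)$.

\begin{lemma}[A random target]\label{l:random}
Let $\cE$ have dimension at most $J$, let $m\ge2$ and $1\le K\le r$, and put $q=r-K+1$. Consider two cases:
\begin{itemize}
\item[(a)] $K=1$, and $\Lambda=\log m$;
\item[(b)] the members of $\cE$ are bounded by $B$, and $\Lambda=\log Jm$.
\end{itemize}
In each case there are $h\in\frac12\cH$ and $\eps\ge cJ^{-\alpha/s}m^{-\max(1/q,\alpha/s)}\Lambda^{-\kappa}$ such that
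\[
\vol\{x:\dist(h(x),S_\bu(x))\le\eps\}\le\frac1{2m}\qquad\text{for all }\bu\in\cE^K .
\]
In case (a) with $r\alpha<s$, one can take $\kappa=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the target.} Put $\beta=(\alpha+s/q)/2$ and $\theta_l=2^{l(\beta q-s)}$. Let $\mathcal Q_l$ be the partition of $\Omega$ into cubes of side $1/n_l$, where $n_l=2^l\lceil J^{1/s}\rceil$. Fix a smooth $\phi:\R^s\to[0,1]$ that equals $1$ on $[0,1]^s$ and is supported in $(-1,2)^s$. Let $\phi_Q$ be its translate and dilate adapted to the cube $Q$. Let $\xi_Q$ be independent random vectors with a fixed Lipschitz density on $\R^r$, supported in the unit ball. For an integer $L\ge1$ to be chosen, set
\[
Z_l=2^{-l\beta}\sum_{Q\in\mathcal Q_l}\xi_Q\phi_Q,\qquad Z=Z_0+\dots+Z_L .
\]
At most $3^s$ terms of $Z_l$ are nonzero at any point. Hence $|Z|\le B_0$ for a constant $B_0$, and the $\alpha$-H\"older norm of $Z_l$ is at most $C2^{-l\beta}n_l^\alpha$. So every realization of $h=\sigma Z$ lies in $\frac12\cH$ if
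\[
\sigma=c\,J^{-\alpha/s}\Big/\sum_{l=0}^L2^{l(\alpha-\beta)} .
\]
Divide all experts by $\sigma$, keeping the same notation. In case (a), also clip their coordinates to $[-B_0,B_0]$, which can only bring them closer to $Z$. With $\delta=2^{-L\beta}$ and $\eps=\sigma\delta$, it suffices to bound
\[
V=\sup_\bu\ \vol\{x:\dist(Z(x),S_\bu(x))\le\delta\}.
\]

\emph{Step 2: a martingale.} For $0\le l\le L$ define
\[
w^\bu_{L+1}(x,t)=\delta^{-q}\big(2-\dist(t,S_\bu(x))/\delta\big)_+,\qquad
w_l^\bu(x,t)=\E\,w^\bu_{L+1}\Big(x,\,t+\sum_{i=l}^LZ_i(x)\Big).
\]
We claim that, for $0\le l\le L+1$,
\begin{equation}\label{eq:w}
0\le w^\bu_l\le C2^{l\beta q},\qquad
|w_l^\bu(x,t)-w_l^{\bu'}(x,t)|\le M_l\sum_{i=1}^K|u_i(x)-u_i'(x)|,
\end{equation}
where $M_l=C2^{l\beta(r+1)}$ in case (a) and $M_l=\delta^{-q-1}$ in case (b).

For $l=L+1$ this is immediate. For $l\le L$, condition on all the variables except the $\xi_Q$ with $x\in Q\in\mathcal Q_l$. The second argument of $w^\bu_{L+1}$ then has a density that is supported in a ball of radius $2^{-l\beta}$, is bounded by $C2^{l\beta r}$, and has Lipschitz constant $C2^{l\beta(r+1)}$. The set $S_\bu(x)$ lies in an affine subspace of dimension $r-q$. Its $2\delta$-neighbourhood therefore meets the ball in volume at most $C\delta^q2^{-l\beta(r-q)}$, which gives the first bound. In case (b) the second bound is inherited from $l=L+1$. In case (a), $w_{L+1}^\bu$ is a function of $t-u_1(x)$ with integral at most $C$. The second bound then follows from the Lipschitz constant of the density.

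Now put
\[
U_l(\bu)=\int_\Omega w_l^\bu\Big(x,\sum_{i<l}Z_i(x)\Big)dx,\qquad U_l^*=\sup_\bu U_l(\bu).
\]
Then $U_0^*\le C$ and $V\le\delta^qU_{L+1}^*$. For fixed $Z_0,\dots,Z_{l-1}$, the mean of $U_{l+1}(\bu)$ over $Z_l$ is $U_l(\bu)$.

\emph{Step 3: choosing one scale.} Fix $Z_0,\dots,Z_{l-1}$. By \eqref{eq:w} and Lemma \ref{q:haussler} there is a finite set $\mathcal N_l$ of tuples of experts with the following property. Each $\bu$ has a $\bu'\in\mathcal N_l$ such that $|U_{l+1}(\bu)-U_{l+1}(\bu')|\le\theta_l$ for every value of $Z_l$. Indeed, an $L^1$-net of radius $\theta_l/M_{l+1}$ suffices. The coordinates of the experts are now bounded by $B_0$ in case (a) and by $B/\sigma$ in case (b). Hence
\[
\log\#\mathcal N_l\le CJH_l,\qquad
H_l=\begin{cases}l+1&\text{in case (a)},\\ L+1+\log J&\text{in case (b)}.\end{cases}
\]

For $\bu\in\mathcal N_l$, write $U_{l+1}(\bu)$ as the sum of the integrals over the cubes $Q\in\mathcal Q_l$. By \eqref{eq:w} each term lies in $[0,v]$, where $v=C\theta_l/J$. It depends only on the variables attached to $Q$ and to its neighbours. Split the cubes into $3^s$ groups according to their integer coordinates modulo $3$. Within a group the terms are independent, and their sum has variance at most $vU_l^*$. By Bernstein's inequality, this sum exceeds its mean by more than $\sqrt{2vU_l^*z}+vz$ with probability at most $e^{-z}$.

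Take $z=\log(2\cdot3^s\#\mathcal N_l)$, so that $vz\le CH_l\theta_l$. With probability at least $1/2$ no such excess occurs, for any group and any $\bu\in\mathcal N_l$. Fix a value of $Z_l$ in this event. Then
\[
U_{l+1}^*\le U_l^*+C\sqrt{U_l^*H_l\theta_l}+CH_l\theta_l,
\qquad\text{so}\qquad
\sqrt{U^*_{l+1}}\le\sqrt{U_l^*}+C\sqrt{H_l\theta_l}.
\]
Choosing $Z_0,\dots,Z_L$ in turn, we obtain
\begin{equation}\label{eq:V}
V\le C2^{-L\beta q}\Big(\sum_{l=0}^L\sqrt{H_l\theta_l}\Big)^2 .
\end{equation}

\emph{Step 4: choosing $L$.} If $q\alpha<s$, then $\alpha<\beta<s/q$ and $\theta_l$ decreases geometrically. Thus $\eps\ge cJ^{-\alpha/s}2^{-L\beta}$. Moreover \eqref{eq:V} gives $V\le C2^{-L\beta q}$ in case (a), and $V\le CH_L2^{-L\beta q}$ in case (b).

If $q\alpha\ge s$, then $s/q\le\beta\le\alpha$ and $\theta_l$ is non-decreasing. Thus $\eps\ge cJ^{-\alpha/s}2^{-L\alpha}/L$ and $V\le CH_L^32^{-Ls}$.

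In each situation take the least $L$ for which the bound on $V$ is at most $1/(2m)$. Then $L\le H_L\le C\Lambda$, and the stated bound on $\eps$ follows.
\end{proof}

The second construction accounts for the saturation at degree $k$. Let $d\ge1$ be an integer, and define $F=(F_1,\dots,F_r)$ by
\[
F_i(x)=\sum_{j=1}^sj^{\,i-1}x_j^d .
\]

\begin{lemma}[A polynomial target]\label{l:fermat}
Let $\lambda=\min(r,s/d)$. For every $P\in\cP_{d-1}$ and $0<\eps<1/2$,
\[
\vol\{x\in\Omega:|F(x)-P(x)|\le\eps\}\le C\eps^{\lambda}\{\log(1/\eps)\}^{1+3s/2},
\]
where $C$ depends only on $s$, $r$ and $d$.
\end{lemma}

\begin{proof}
Let $G=F-P$ and $G_t(z)=t^dG(z/t)$. This is a polynomial map of $(t,z)\in\CC\times\CC^s$, with $G_0=F$ and $G_1=G$. Define
\[
\Phi(t,z)=\lambda\log\big(|G_t(z)|^2+\eps^2\big)+(s+1-d\lambda)\log(1+|z|^2),\qquad
I(t)=\int_{\CC^s}e^{-\Phi(t,z)}dz,
\]
where $dz$ is Lebesgue measure. We bound $I(0)$, compare $I(1)$ with $I(0)$, and then bound the real volume in terms of $I(1)$.

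\emph{Step 1: $I(0)\le C\log^2(1/\eps)$.} Any $r$ or fewer columns of the Vandermonde matrix $(j^{i-1})$ are independent. So if $F(z)=0$ and $z\ne0$, more than $r$ coordinates of $z$ are nonzero, and $DF(z)$ has complex rank $r$. By Euler's identity the radial direction lies in its kernel. The restriction of $F$ to the unit sphere $\mathbb S$ of $\CC^s$ is therefore a submersion at each of its zeros. By compactness, $\{z\in\mathbb S:|F(z)|\le v\}$ has surface measure at most $Cv^{2r}$. Since $\lambda\le r$, a sum over dyadic $v$ gives
\[
\int_{\mathbb S}\big(R^{2d}|F|^2+\eps^2\big)^{-\lambda}\le C\min\big\{\eps^{-2\lambda},\ R^{-2d\lambda}\log(2+R^d/\eps)\big\},\qquad R>0 .
\]
Since $d\lambda\le s$, polar coordinates give
\[
I(0)\le C\eps^{2s/d-2\lambda}+C\int_{\eps^{1/d}}^\infty\frac{R^{2(s-d\lambda)}\log(2+R^d/\eps)}{(1+R^2)^{s-d\lambda+1}}\,\frac{dR}R\le C\log^2(1/\eps).
\]

\emph{Step 2: $I(1)\le I(0)$.} The function $\Phi$ is plurisubharmonic. For each $t$, the weight $e^{-\Phi(t,z)}$ is at least a positive multiple of $(1+|z|^2)^{-s-1}$. Monomials are orthogonal on spheres, and no non-constant monomial is square integrable against this last weight. So an entire function that is square integrable against $e^{-\Phi(t,\cdot)}$ must be constant. The corresponding Bergman kernel is therefore $1/I(t)$, read as $0$ if $I(t)=\infty$.

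By Lemma \ref{q:berndtsson} and Step 1, $-\log I(t)$ is subharmonic on $\CC$. For $|t|=1$ we have $G_t(tz)=t^dG(z)$, and hence $I(t)=I(1)$. The mean value inequality on the unit circle now gives $I(1)\le I(0)$.

\emph{Step 3: return to real variables.} Let $E=\{x\in(0,1)^s:|G(x)|^2<\eps^2\}$. It differs from the set in the statement by a null set. We may assume that $\vol(E)\ge\eps^\lambda$. By Lemma \ref{q:remez}, the coefficients of $G$ are then at most $C\eps^{1-d\lambda}\le C\eps^{1-s}$ in absolute value.

Let $N=\lceil s\log_2(1/\eps)\rceil$. The set $X=\{(x,G(x)/\eps):x\in E\}\subset[-1,1]^{s+r}$ has dimension $s$, and the sum of the degrees of its defining conditions is bounded. Apply Lemma \ref{q:bn} after an affine change of coordinates. It covers $X$ by the images of at most $CN^s$ maps $(\psi,\chi):(0,1)^s\to X$ whose Taylor coefficients up to order $N$ are bounded by $C$ at every point. The images of the maps $\psi$ cover $E$. So for one of them, at some point $v_0$,
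\begin{equation}\label{eq:jac}
|\det D\psi(v_0)|\ge cN^{-s}\vol(E).
\end{equation}

Let $\tilde\psi(w)$ and $\tilde\chi(w)$ be the Taylor polynomials of order $N$ of $\psi(v_0+w)$ and $\chi(v_0+w)$. On the complex polydisc $\max_i|w_i|\le1/2$ they are bounded by a constant that does not depend on $N$. Hence $G\circ\tilde\psi-\eps\tilde\chi$ is bounded there by $C\eps^{1-s}$. It has no terms of degree $N$ or less, because $G\circ\psi=\eps\chi$. By Schwarz's lemma on lines through the origin, it is at most $C\eps^{1-s}2^{-N}\le C\eps$ on $\mathbb D=\{\max_i|w_i|<1/4\}$.

It follows that $|z|\le C$ and $|G(z)|\le C\eps$ for $z\in\tilde\psi(\mathbb D)$, so that $e^{-\Phi(1,z)}\ge c\eps^{-2\lambda}$ on this set. By B\'ezout's theorem, each point has at most $N^s$ preimages under $\tilde\psi$ at which the Jacobian is nonzero. We use the area formula, then the mean value inequality for $|\det D\tilde\psi|^2$, and then \eqref{eq:jac}:
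\[
I(1)\ge c\,\eps^{-2\lambda}N^{-s}\int_{\mathbb D}|\det D\tilde\psi|^2
\ge c\,\eps^{-2\lambda}N^{-3s}\,\vol(E)^2 .
\]
Together with Steps 1 and 2, this proves the lemma.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Lemma \ref{l:kl}]
Write $P_t$ and $\E_t$ for probability and expectation under $\pi(t,\cdot)$. Since $\dot a>0$, each $a(t_i)$ is interior to the natural parameter space.

For \eqref{eq:kllow}, first let $r=1$. Choose $y_0<y_1$ and $\eta>0$ such that $(-\infty,y_0-\eta]$, $[y_0,y_1]$ and $[y_1+\eta,\infty)$ all have positive measure. Let $I_0=(-\infty,y_0)$, $I_1=[y_0,y_1]$ and $I_2=(y_1,\infty)$. The conditional means $\mu_i=\E_t(Y\mid Y\in I_i)$ are strictly increasing in $i$, so $\mu_1=w\mu_0+(1-w)\mu_2$ for some $w\in(0,1)$. Put
\[
\psi_t=\frac{w\,1_{I_0}}{P_t(I_0)}-\frac{1_{I_1}}{P_t(I_1)}+\frac{(1-w)\,1_{I_2}}{P_t(I_2)} .
\]
Under $P_t$ this function is orthogonal to all affine functions. By continuity in $t$, we have $c\le|\psi_t|\le C$ for $|t|\le B$.

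The ratio $R(y)=\pi(u,y)/\pi(t,y)$ is a multiple of $e^{zy}$, where $z=a(u)-a(t)$. Let $T$ be the affine function that agrees with $R$ at $y_0$ and $y_1$. Then $\E_u\psi_t=\E_t[\psi_t(R-T)]$, and the integrand is non-negative because $R$ is convex. Suppose $z>0$ and $y\ge y_1+\eta$, and put $v=z(y-y_1)$. At such a point $T$ lies below the tangent to $R$ at $y_1$, so
\[
R(y)-T(y)\ge R(y)\{1-e^{-v}(1+v)\}\ge c(1\wedge z^2)R(y).
\]
Hence $\E_u\psi_t\ge c(1\wedge z^2)P_u(Y\ge y_1+\eta)$. Since $R$ is increasing, this probability is at least $P_t(Y\ge y_1+\eta)\ge c$. The case $z<0$ is symmetric. As $|z|\ge c(1\wedge|u-t|)$, we obtain
\[
\E_t\psi_t=0,\qquad \E_u\psi_t\ge c(1\wedge|u-t|)^2\quad\text{for all }u .
\]
For general $r$, the bounded function $\sum_i\psi_{t_i}(y_i)$ has the same two properties. The total variation distance between $\pi(t,\cdot)$ and the mixture is therefore at least $c\min_j(1\wedge|u_j-t|)^2$. Pinsker's inequality gives \eqref{eq:kllow}.

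For \eqref{eq:klup}, let $\delta_0\le1$ be a small constant. If $\delta\ge\delta_0$, convexity of the divergence gives $D\le C$, which is enough. If $|u-t|\le\delta<\delta_0$, the ratio $\pi(u,y)/\pi(t,y)$ is at least $ce^{-C_1\delta_0|y|}$. Its first two derivatives in $u$ are at most $C(1+|y|^2)e^{C_1\delta_0|y|}$. Here $C_1$ does not depend on $\delta_0$. Let $\bar R=\sum_jg_j\pi(u_j,\cdot)/\pi(t,\cdot)$, so that $\E_t\bar R=1$. A Taylor expansion at $t$ gives
\[
D\le\E_t\frac{(\bar R-1)^2}{\bar R}
\le C\Big(\Big|\sum_jg_ju_j-t\Big|+\delta^2\Big)^2\,\E_t\big[(1+|Y|^2)^2e^{3C_1\delta_0|Y|}\big].
\]
For small $\delta_0$ the last expectation is bounded uniformly in $|t|\le B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:any}]
Take $h$ and $\eps$ from Lemma \ref{l:random}(a). Any $u_1,\dots,u_m\in\cE$ satisfy $\min_j|u_j-h|>\eps$ on a set of volume at least $1/2$. Integrating \eqref{eq:kllow} over this set gives $KL(p_h,f)\ge c(1\wedge\eps)^4$ for every $f\in\F_m(\cE)$.
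\end{proof}

\begin{proof}[Proof of Theorem \ref{t:poly}]
The upper bound follows from Lemma \ref{l:cover} and \eqref{eq:klup}. If $k+1\ge\alpha$ or $r\alpha<s$, then $\gamma(\tau)=\gamma(\alpha)$ and the lower bound is Theorem \ref{t:any}.

Otherwise let $d=k+1<\alpha$, so that $d$ and $J_k$ are bounded. In Lemma \ref{l:fermat} we have $1/\lambda=\gamma(\tau)$. The volume there is at most $1/(2m)$ for $\eps=c\,m^{-\gamma(\tau)}(\log m)^{-\kappa}$, with suitable $c$ and $\kappa$. Take $h=c_0F$, with the constant $c_0>0$ so small that $h\in\cH$. Every member of $\cP_k$ is within $c_0\eps$ of $h$ on volume at most $1/(2m)$, and we conclude as in the previous proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:risk}]
For $h,h'\in\cH$, both $KL(p_h,p_{h'})$ and the squared Hellinger distance are comparable to $\|h-h'\|_2^2$. The $L^2$ metric entropy of $\cH$ at radius $\eps$ is of exact order $\eps^{-s/\alpha}$. Under these conditions the minimax risk over all density estimators, in either loss, is of exact order $\eps_n^2$, where $\eps_n=n^{-\alpha/(2\alpha+s)}$ \citep{yang1999}. Thus $R_n(m,k)\ge c\eps_n^2$. Also $R_n(m,k)\ge A_m(\cP_k)$, and the lower bound follows from Theorem \ref{t:poly}.

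For the upper bound, let $\hat p$ be an estimator with squared Hellinger risk at most $C\eps_n^2$. Take an $\eps_n$-net of $\cH$ in $L^2$ with log-cardinality $O(n^{s/(2\alpha+s)})$. Let $\hat h$ be the element of the net whose density is closest to $\hat p$ in Hellinger distance. The triangle inequality gives $\E\|\hat h-h\|_2^2\le C\eps_n^2$.

Let $\hat f$ be the mixture that Lemma \ref{l:cover} associates with $\hat h$. Its active experts average to $\hat h(x)$ and lie within $|\hat h(x)-h(x)|+C\rho_{m,k}$ of $h(x)$. Since $|\hat h-h|$ is bounded, \eqref{eq:klup} gives $KL(p_h,\hat f)\le C(\|\hat h-h\|_2^2+\rho_{m,k}^4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:topk}]
Put $q=r-K+1$.

(i) Take $h_0$ and $\eps$ from Lemma \ref{l:random}(b), with $\Lambda=\log Jm$. We add one more random scale, fine enough to defeat all $m$ experts jointly. Let $n_*=\lceil(AJm\Lambda)^{1/s}\rceil$, where $A\ge2$ is a constant to be chosen. With $\xi_Q$ and $\phi_Q$ as in that lemma, now on the cubes of side $1/n_*$, set
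\[
h=h_0+\eps_1\sum_Q\xi_Q\phi_Q,\qquad
\eps_1=\min(3^{-s}\eps/2,\ c\,n_*^{-\alpha}),\qquad
\eta=c_1\eps_1m^{-(K-1)/q},
\]
where $c_1\le1/2$. For small $c$, every realization satisfies $h\in\cH$ and $|h-h_0|\le\eps/2$. Also $2\eta\le\eps/2$.

Fix $u_1,\dots,u_m\in\cE$. Let $T(x)$ be the union of the sets $S_\bu(x)$ over the $m^K$ tuples $\bu$ formed from them. Every average of $K$ of these experts lies in $T(x)$. Conditioning as in Step 2 of Lemma \ref{l:random} gives
\[
P\{\dist(h(x),S_\bu(x))\le2\eta\}\le C(\eta/\eps_1)^q\,1\{\dist(h_0(x),S_\bu(x))\le\eps\}.
\]
Integrate over $x$ and sum over $\bu$. The volume $W$ of $\{x:\dist(h(x),T(x))\le2\eta\}$ then satisfies
\[
\E W\le m^K\cdot C(\eta/\eps_1)^q\cdot\frac1{2m}\le Cc_1^q\le\frac18
\]
for small $c_1$. Changing one $\xi_Q$ changes $W$ by at most $3^sn_*^{-s}$. The bounded differences inequality gives $P(W>1/4)\le\exp(-cAJm\Lambda)$.

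By Lemma \ref{q:haussler}, $\cE$ has an $L^1$-net of radius $\eta/(4m)$ with log-cardinality at most $CJ(\Lambda+\log A)$. Take $A$ large and apply a union bound over all $m$-tuples from this net. We obtain a realization of $h$ for which $W\le1/4$ for all of them.

Now let $u_1,\dots,u_m\in\cE$ be arbitrary, with nearest net points $u_j'$. By Markov's inequality, $\sum_j|u_j-u_j'|\le\eta$ outside a set of volume $1/4$. Hence $\dist(h(x),T(x))>\eta$ on volume at least $1/2$. Thus $\|h-\mu\|_2\ge\eta/\sqrt2$ for every $\mu\in\mathcal M_{m,K}(\cE)$. Finally, $\eps_1\ge cJ^{-\alpha/s}m^{-\max(1/q,\alpha/s)}\Lambda^{-\kappa}$, which proves (i).

(ii) Write $h=(h',h'')\in\R^{K-1}\times\R^q$. Choose a simplex in $\R^{K-1}$ with vertices $v_1,\dots,v_K$, centred at the origin. Take it so large that the barycentric coordinates $w_i(x)$ of $h'(x)$ are at least $1/(2K)$ for all $h\in\cH$. For $K=1$, take $w_1=1$. These will be the $K$ nonzero weights.

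Let $M=\lfloor m/K\rfloor$ and $\rho=J_k^{-\alpha/s}M^{-\max(1/q,\alpha/s)}$. The map $h''/w_1$ lies in a H\"older ball of constant radius. Lemma \ref{l:cover}, with $q$ in place of $r$, gives $M$ polynomials such that at each $x$ one of them, say $P$, leaves a residual $e_1=h''-w_1P$ with $|e_1(x)|\le C\rho$.

For $i=2,\dots,K$, suppose that $|e_{i-1}|\le C\rho M^{-(i-2)/q}$ on $\Omega$. The values of $e_{i-1}/w_i$ then lie within $C\rho M^{-(i-1)/q}$ of a grid $\Gamma_i\subset\R^q$ with at most $M$ points. Let $z_i(x)$ be a nearest grid point, and set $e_i=e_{i-1}-w_iz_i$. Then $|e_i|\le C\rho M^{-(i-1)/q}$.

Use the experts $(v_1,P)$ and the constant experts $(v_i,z)$, $z\in\Gamma_i$. There are at most $m$ of them. At $x$, give weight $w_i(x)$ to the expert selected at stage $i$. The average is $(h',h''-e_K)$, and $|e_K|\le CJ_k^{-\alpha/s}m^{-\gamma_K}$. Active experts take values bounded by a constant, so clipping at that constant changes nothing.
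\end{proof}

\begin{proof}[Proof of Proposition \ref{p:choice}]
I. We have $4\gamma(\tau)\nu=2\alpha/(2\alpha+s)$. Both claims follow from Theorem \ref{t:risk}, using $\log m\le C\log n$ when $m\le n^\nu$, and the fact that $\F_m(\cP_k)$ increases with $m$.

II and III. Substitute $m\le N/J$ in Theorem \ref{t:any}, and $m=\lfloor N/J_k\rfloor$ in Theorem \ref{t:poly}. For the last claim, $k+1<\alpha$ and $r\alpha>s$ imply $\gamma(\tau)<\alpha/s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:softmax}]
We may assume that $m$ is large. Put $d=k+1$, and divide $\Omega$ into cubes $Q$ of side $1/N$. Let $z\in[0,1]^s$ be the affine coordinate on $Q$. Since $\alpha\ge2d$, Taylor's theorem gives
\[
h=T_Q+N^{-d}R_Q(z)+O(N^{-2d})\quad\text{on }Q,
\]
where $T_Q\in\cP_k$, and $R_Q$ has degree less than $2d$ and bounded coefficients.

Let $v_i=\tanh z_i$, so that $z_i=\sum_{l\ge0}v_i^{2l+1}/(2l+1)$ and $0\le v_i\le\tanh1$. Truncate this series after $L=\lceil C\log N\rceil$ terms and substitute it in $R_Q$. We obtain a polynomial $\tilde R_Q(v)$ within $CN^{-d}$ of $R_Q(z)$. Its degree is at most $M=4dL$, and the norms of its coefficients sum to at most $CL^{2d}$.

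Consider independent random signs $\omega_{il}$, for $i\le s$ and $l\le M$, with means $v_i$. Their joint law is proportional to $\exp(z\cdot S)$, where $S_i=\sum_l\omega_{il}$. Thus $S$ is sufficient for $z$, and its law is a softmax of affine scores on $(M+1)^s$ values. Each monomial of $\tilde R_Q$ is the mean of a product of distinct signs. Conditioning these products on $S$ gives a function $\zeta_Q(S)$, free of $z$, with $\E\zeta_Q(S)=\tilde R_Q(v)$ and $|\zeta_Q|\le CL^{2d}$.

On $Q$, use the experts $T_Q+N^{-d}\zeta_Q(S)$, one for each value of $S$, with the law of $S$ as the gate. Their average is within $CN^{-2d}$ of $h$, and each is within $CN^{-d}L^{2d}$ of $h$. By \eqref{eq:klup}, the divergence is at most $CN^{-4d}L^{8d}$.

To obtain a single softmax, add $\Theta(2x\cdot x_Q-|x_Q|^2)$ to the scores attached to $Q$, where $x_Q$ is the centre of $Q$. As $\Theta\to\infty$, the joint softmax converges almost everywhere to the piecewise gate just described. The finitely many experts are bounded on $\Omega$, so $|\log(p_h/f)|$ is at most a multiple of $1+|y|$, uniformly in $\Theta$. The divergence therefore converges as well. We have used $N^s(M+1)^s$ experts, which is at most $m$ for a suitable $N\asymp m^{1/s}/\log m$; duplicating experts brings the number to $m$. This proves the first claim, and the second follows from Theorem \ref{t:poly}.
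\end{proof}

\section{Auxiliary Results}\label{ap:aux}

\begin{lemma}\label{l:cover}
Let $h\in\cH$, $k\ge0$ and $m\ge2^r$. There are $u_1,\dots,u_m\in\cP_k$ and a gate $g$ such that $\sum_jg_ju_j=h$, and $|u_j(x)-h(x)|\le C\rho_{m,k}$ whenever $g_j(x)>0$.
\end{lemma}

\begin{proof}
Divide $\Omega$ into $N^s$ equal cubes. On each cube $Q$ there is $T_Q\in\cP_k$ with $|h-T_Q|\le\eps:=CJ_k^{-\alpha/s}N^{-\tau}$. If $k+1<\alpha$, this is Taylor's theorem, since $J_k$ is then bounded. Otherwise, subtract the Taylor polynomial of degree $\ell\le k$ and rescale $Q$ to the unit cube. The remainder has H\"older norm at most $CN^{-\alpha}$. By Jackson's theorem it is within $C(k+1)^{-\alpha}N^{-\alpha}$ of $\cP_k$.

Take the experts $T_Q+v$, where $v$ runs over the uniform grid of $(M+1)^r$ points in $[-\eps,\eps]^r$. For $x\in Q$, let the gate consist of the multilinear interpolation weights of $h(x)-T_Q(x)$ on this grid. The average is then $h(x)$, and the active experts are within $C\eps/M$ of it. If $r\tau<s$, take $N=1$ and $M=\lfloor m^{1/r}\rfloor-1$. Otherwise take $M=1$ and $N=\lfloor(m/2^r)^{1/s}\rfloor$. In both cases $N^s(M+1)^r\le m$ and $\eps/M\le C\rho_{m,k}$.
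\end{proof}

The remaining statements are quoted from the literature.

\begin{lemma}[\citealp{haussler1995}]\label{q:haussler}
Let a class of $[0,1]$-valued functions on a probability space have pseudo-dimension at most $J$. For $0<\eta\le1$, every $\eta$-separated subset in $L^1$ has at most $e(J+1)(2e/\eta)^J$ elements.
\end{lemma}

We apply this to each coordinate. If $\cE$ has dimension at most $J$ and is bounded by $B'$, and $K\le r$, it follows that $\cE^K$ contains an $L^1$-net of radius $\eta$ with log-cardinality at most $CJ\log(2+B'/\eta)$, where $C$ depends only on $r$.

\begin{lemma}[Theorem 1.1 in \citealp{berndtsson2006}]\label{q:berndtsson}
Let $\Phi$ be plurisubharmonic on $\CC\times\CC^s$. Let $\mathcal K_t$ be the Bergman kernel of the space of entire functions on $\CC^s$ that are square integrable against $e^{-\Phi(t,\cdot)}$. Then $\log\mathcal K_t(z,z)$ is plurisubharmonic in $(t,z)$, or identically $-\infty$.
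\end{lemma}

\begin{lemma}[Theorem 1 in \citealp{binyamini2019}]\label{q:bn}
Let $X\subset[0,1]^p$ be a semialgebraic set of dimension $s$, defined by polynomial equations and strict inequalities whose degrees sum to $D$. For every $N\ge1$, $X$ is covered by the images of at most $C(p,D)N^s$ maps $\psi:(0,1)^s\to X$ of class $C^N$ that satisfy $\|\partial^{\mathbf i}\psi\|_\infty/\mathbf i!\le1$ for all multi-indices $\mathbf i$ of order at most $N$.
\end{lemma}

\begin{lemma}[\citealp{brudnyi1973}]\label{q:remez}
If $P$ is a real polynomial of degree at most $d$ and $E\subset\Omega$ has positive volume, then $\sup_\Omega|P|\le(4s/\vol(E))^d\sup_E|P|$.
\end{lemma}

\end{document}
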